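\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Sharp convergence rates for the discretization of matching for teams and Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching for teams can be solved by linear programming once the marginals are discretized on a grid of mesh $h$. We determine how fast the computed measure converges, for smooth uniformly twisted costs on a cube of dimension $d\ge2$. Suppose that the $i$-th marginal gives mass $O(\rho^{d-1+\alpha_i})$ to balls of radius $\rho$, and let $\alpha$ and $\beta$ be the largest and the smallest of the $\alpha_i\in[0,1]$. The error in the $q$-Wasserstein distance is then at most of order $h^{\alpha(1+\beta)/(q(1+\alpha))}$. For Wasserstein barycenters, examples show that this exponent is optimal for all values of the parameters, among all methods which use a fixed number of moments of the marginals on each cell. We also find the optimal H\"older exponent for the $W_2$ stability of barycenters of three or more measures, one of which is uniform on a convex body: it is $1/4$.
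\end{abstract}

\section{Introduction}

Given probability measures $\mu,\nu$ on $Q=[0,1]^d$ and a continuous cost $c$, the least cost of transporting $\mu$ to $\nu$ is
\[
W_c(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int c(x,z)\,\gamma(dx,dz),
\]
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. For $c=|x-z|^q$ with $1\le q<\infty$, this is the $q$-th power of the Wasserstein distance $W_q$. We are concerned with the problem
\begin{equation}\label{pb}
\min_{\nu\in\PP(Q)}J(\nu):=\sum_{i=1}^I W_{c_i}(\mu_i,\nu),\qquad I\ge2.
\end{equation}
Its solutions are the equilibrium distributions of qualities in the matching for teams model of Carlier and Ekeland \cite{ce}. When $c_i=\lambda_i|x-z|^2$, with positive weights of sum $1$, they are the Wasserstein barycenters of Agueh and Carlier \cite{ac}.

\smallskip

Carlier, Oberman and Oudet \cite{coo} proposed to lump each $\mu_i$ on the cells of a partition, to restrict $\nu$ to a finite set, and to solve the resulting linear program. For Lipschitz costs and cells of size $h$, their estimates give an error $O(h)$ on the minimal value. For the computed measure $\nu_h$, which is the object of interest, they prove weak convergence along subsequences, without a rate. Our purpose is to find how far this last statement can be improved.

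\smallskip

The closest result we know is the stability theorem of Carlier, Delalande and M\'erigot \cite{cdm}, which also allows infinitely many marginals. If, for instance, one marginal has a density bounded above and below on a convex body, then a perturbation of size $h$ of the data moves the barycenter by $O(h^{1/6})$ in $W_2$. For transport between two measures, Berman \cite{berman} and Li and Nochetto \cite{ln} obtained discretization errors of order $h^{1/2}$ under regularity assumptions. For matching for teams, Neufeld and Xiang \cite{nx} construct approximate equilibria with controlled suboptimality. In the negative direction, Gigli \cite{gigli} showed that optimal maps are in general no better than $\frac12$-H\"older in the target measure. Letrouit \cite{let} obtained stronger instabilities from rescaled copies of configurations close to nonuniqueness, and we borrow this general strategy.

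\smallskip

It turns out that the rate is governed by two marginals, the most diffuse and the most concentrated. For $0<\alpha\le1$ and $M\ge1$, let $\PP_\alpha(M)$ be the set of $\mu\in\PP(Q)$ such that
\[
\mu(B(x,\rho))\le M\rho^{d-1+\alpha}\quad\text{for all }x\in\R^d,\ \rho>0,
\]
and let $\PP_0(M):=\PP(Q)$. Thus $\alpha=1$ means a bounded density and $\alpha=0$ means no assumption. Throughout the paper $d\ge2$,
\begin{equation}\label{class}
\mu_i\in\PP_{\alpha_i}(M),\qquad \alpha:=\max_i\alpha_i,\qquad\beta:=\min_i\alpha_i,\qquad
\theta:=\frac{\alpha(1+\beta)}{1+\alpha}.
\end{equation}
We prove the following.

\begin{itemize}
\item For smooth, uniformly twisted costs, the scheme of \cite{coo} on a uniform grid satisfies $W_q(\nu_h,\nu)\le Ch^{\theta/q}$ (section \ref{sec:upper}). If all the densities are bounded, it is of first order in $W_1$. If only one is, the order is $1/2$ in $W_1$ and $1/4$ in $W_2$. No assumption is made on the supports or on the optimal maps.

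\item Our main result is that, for Wasserstein barycenters, the exponent $\theta/q$ is optimal for every $d$, $I$, $q$ and $(\alpha_i)$ (section \ref{sec:lower}). The lower bound applies to any method which knows the marginals through their moments up to a fixed degree on each cell. In particular, neither centroids, nor higher order quadrature rules, nor a finer grid for $\nu$ improve the exponent. This remains true for a single family of marginals, independent of $h$, along a sequence of meshes.

\item For finitely many marginals, the exponent $1/6$ of \cite{cdm} can be replaced by $1/4$ as soon as one density is bounded. For $I\ge3$ this cannot be improved, even if $\mu_1$ is uniform on a fixed convex body and the perturbation is measured in $W_\infty$ (section \ref{sec:stab}).
\end{itemize}

The lower bounds rest on one example, built in section \ref{sec:cycle}. It is a long cycle of segments around which mass circulates at no cost. Displacements hidden inside the cells add up along the cycle and decide the amount of circulation. At two places in the cycle, this circulation carries mass across a gap of the barycenter.

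We do not treat meshes adapted to the data, nor the costs $|x-z|^p$ with $p\ne2$, which violate our assumptions on the diagonal.

\section{Matching for teams and rate of convergence}\label{sec:upper}

We first recall the dual description of equilibria. We then show that almost optimal couplings are close to optimal ones, and apply this to the discretized problem.

We assume in this section that the $c_i$ are $C^2$ on $\R^d\times\R^d$, with Hessians bounded by $\Lambda$, and that for some $\kappa>0$
\begin{equation}\label{twist}
|\nabla_xc_i(x,z)-\nabla_xc_i(x,z')|\ge\kappa|z-z'|,\qquad x,z,z'\in Q.
\end{equation}
This covers Wasserstein barycenters and, after a translation, the matching for teams example computed in \cite{coo}. The constants $C$ depend only on $d$, $I$, $M$, $q$ and the costs.

\subsection{Duality}

By \cite{ce}, there are continuous functions $\varphi_i$ on $Q$ such that
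\[
\sum_i\varphi_i=0,\qquad \min J=\sum_i\int\psi_i\,d\mu_i,\qquad\text{where }\ \psi_i(x):=\min_{z\in Q}\{c_i(x,z)-\varphi_i(z)\}.
\]
Set $g_i(x,z):=c_i(x,z)-\psi_i(x)-\varphi_i(z)\ge0$. For any $\nu'\in\PP(Q)$ and any $\gamma_i'\in\Pi(\mu_i,\nu')$, the excess cost is
\begin{equation}\label{excess}
\mathcal E:=\sum_i\int c_i\,d\gamma_i'-\min J=\sum_i\int g_i\,d\gamma_i'.
\end{equation}
We fix a solution $\nu$ of \eqref{pb} and optimal plans $\gamma_i\in\Pi(\mu_i,\nu)$, so that $g_i=0$ $\gamma_i$-a.e. To compare $\gamma_i$ with $\gamma_i'$, we disintegrate both with respect to $\mu_i$ and put
\[
d_i:=\iiint|z-z'|\,\gamma_i(dz|x)\,\gamma_i'(dz'|x)\,\mu_i(dx).
\]
The pair $(z,z')$ in this integral is a coupling of $\nu$ and $\nu'$. Since $Q$ is bounded,
\begin{equation}\label{wd}
W_q^q(\nu,\nu')\le C\min_id_i.
\end{equation}

\subsection{Almost optimal couplings}

Controlling a plan through its duality gap is a known idea, see \cite{gigli,ln,carlier}. So is the use of integral bounds on the near-singularities of a convex function in place of smoothness, see \cite{cdm2} for bounded densities. We need the following version of such a bound.

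\begin{lem}\label{second}
Let $u$ be convex on $\R^d$ and $L$-Lipschitz on $[-3,4]^d$, and let $\mu\in\PP_a(M)$ with $a>0$. For every unit vector $e$ and $0<r\le1$,
\[
\int\big(u(x+re)+u(x-re)-2u(x)\big)\,\mu(dx)\le CLr^{1+a}.
\]
\end{lem}

\begin{proof}
By mollification we may assume that $u$ is smooth. Fix $x$, let $w\ge0$ be $u$ minus its tangent affine function at $x$, and let $m(\rho)$ be the mean of $w$ on $\partial B(x,\rho)$. The function $m$ is convex and nondecreasing, and $m(0)=0$. Jensen's inequality on $B(x\pm re,r)\subset B(x,2r)$ and the divergence theorem give
\[
w(x\pm re)\le2^dm(2r)\le2^{d+1}r\,m'(2r)=Cr^{2-d}\int_{B(x,2r)}\Delta u.
\]
By Fubini's theorem, the integral in the statement is at most $Cr^{2-d}M(2r)^{d-1+a}\int_{[-2,3]^d}\Delta u$. The last integral is at most $CL$, again by the divergence theorem.
\end{proof}

The function $u_i:=\frac\Lambda2|\cdot|^2-\psi_i$ is the maximum over $z\in Q$ of the convex functions $\frac\Lambda2|\cdot|^2-c_i(\cdot,z)+\varphi_i(z)$. Hence it is convex, it is $C$-Lipschitz on $[-3,4]^d$, and
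\[
u_i(x')\ge u_i(x)-g_i(x,z)+\big(\Lambda x-\nabla_xc_i(x,z)\big)\cdot(x'-x).
\]
We write this with $x'=x+re$ and $z$, then with $x'=x-re$ and $z'$, and add:
\[
r\big(\nabla_xc_i(x,z')-\nabla_xc_i(x,z)\big)\cdot e\le u_i(x+re)+u_i(x-re)-2u_i(x)+g_i(x,z)+g_i(x,z').
\]
Letting $e$ run over the coordinate vectors and their opposites, and using \eqref{twist}, \eqref{excess} and Lemma \ref{second}, we get
\begin{equation}\label{key}
d_i\le C\Big(\frac{\mathcal E}{r}+r^{\alpha_i}\Big)\qquad\text{for all }r>0.
\end{equation}
The cases $r>1$ and $\alpha_i=0$ are trivial, because $d_i\le\sqrt d$. A first consequence is:

\begin{prop}\label{stability}
Assume \eqref{class}. Let $\mu_1',\dots,\mu_I'\in\PP(Q)$ be arbitrary, and let $\nu'$ solve the corresponding problem \eqref{pb}. Then
\[
W_q^q(\nu,\nu')\le C\Big(\sum_iW_1(\mu_i,\mu_i')\Big)^{\alpha/(1+\alpha)}.
\]
\end{prop}

\begin{proof}
Since the costs are Lipschitz on $Q\times Q$, the two functionals differ by at most $C\sum_iW_1(\mu_i,\mu'_i)$, as noted in \cite{coo}. With $\gamma_i'\in\Pi(\mu_i,\nu')$ optimal, we thus have $\mathcal E=J(\nu')-\min J\le C\sum_iW_1(\mu_i,\mu_i')$. Optimize \eqref{key} in $r$ for an index with $\alpha_i=\alpha$, and use \eqref{wd}.
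\end{proof}

\subsection{Discretization and convergence}

Let $1/h$ be an integer, and partition $Q$ into cubic cells of side $h$. Let $P_i$ map each cell to one of its points, chosen in any way, and let $Z_h:=Q\cap h\mathbb Z^d$. The linear program of \cite{coo} is then
\begin{equation}\label{lp}
\min\Big\{\sum_i\int c_i\,d\gamma_i^h\ :\ \nu_h\in\PP(Z_h),\ \gamma_i^h\in\Pi\big((P_i)_\#\mu_i,\nu_h\big)\Big\}.
\end{equation}
Take a solution, and spread the mass of $\gamma_i^h$ over each cell in proportion to $\mu_i$. This gives plans $\gamma_i'\in\Pi(\mu_i,\nu_h)$, whose excess $\mathcal E$ we now estimate.

Gluing the optimal plans $\gamma_i$ along $\nu$ yields random variables $(x_1,\dots,x_I,z)$. Almost surely all the $g_i(x_i,z)$ vanish, so $z$ minimizes $\sum_ic_i(x_i,\cdot)$ on $Q$. Let $\hat z$ be a nearest point to $z$ in $Z_h$. A coordinate of $z$ equal to $0$ or $1$ is unchanged in $\hat z$. In the other coordinates, the partial derivatives of $\sum_ic_i(x_i,\cdot)$ vanish at $z$. Hence $\sum_i\nabla_zc_i(x_i,z)\cdot(\hat z-z)=0$, and
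\[
\sum_ic_i(P_ix_i,\hat z)\le\sum_ic_i(P_ix_i,z)+Ch^2.
\]
The laws of the pairs $(P_ix_i,\hat z)$ are admissible in \eqref{lp}, so that
\[
\sum_i\int c_i(P_ix,z)\,d(\gamma_i'-\gamma_i)\le Ch^2.
\]
The function $c_i(x,z)-c_i(P_ix,z)$ is $Ch$-Lipschitz in $z$. Its integral against $\gamma_i'-\gamma_i$ is therefore at most $Chd_i$, and we arrive at
\begin{equation}\label{loop}
\mathcal E\le Ch\sum_id_i+Ch^2.
\end{equation}
All the marginals enter \eqref{loop}, whereas one suffices in \eqref{wd}. This explains the roles of $\beta$ and $\alpha$ in the following result.

\begin{thm}\label{upper}
Under \eqref{class} and the above assumptions on the costs, every solution $\nu$ of \eqref{pb} and every solution $\nu_h$ of \eqref{lp} satisfy
\[
W_q^q(\nu_h,\nu)\le Ch^{\theta}.
\]
\end{thm}

\begin{proof}
Insert \eqref{key} in \eqref{loop}, with $r=Kh$. If the constant $K$ is large enough, the terms in $\mathcal E$ on the right add up to at most $\mathcal E/2$. Hence $\mathcal E\le Ch^{1+\beta}$. Now use \eqref{key} again, for an index with $\alpha_i=\alpha$ and with $r=h^{(1+\beta)/(1+\alpha)}$. This gives $d_i\le Ch^\theta$, and \eqref{wd} concludes.
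\end{proof}

\section{An unstable cycle}\label{sec:cycle}

In this section we work in the plane with the quadratic cost, for which optimal couplings maximize $\E[X\cdot Y]$. We start from two measures on segments which have many optimal couplings. We then thicken the segments, and identify the coupling that the thickening selects.

The constants $c$, $C$ and those in $O(\cdot)$ are absolute. The parameters are an odd integer $n$ and numbers $\delta>0$ and $0<\eta\le\eta_0$, where $\eta_0\le1/4$ is a small absolute constant. We assume
\begin{equation}\label{param}
n\ge1/\eta,\qquad\delta n^2\le\eta^2,\qquad\text{and set }\ r:=\eta n\delta.
\end{equation}
In particular $r\le1/n$ and $\delta\le1/n^2$.

\subsection{A degenerate transport problem}

For real $a$, let $e_a:=(\cos\frac{\pi a}n,\sin\frac{\pi a}n)$, let $e_a^\perp$ be its rotation by $\pi/2$, and let $v:=(0,1)$. We use two sets of indices,
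\[
j\in\{0,1,\dots,2n-1\},\qquad k\in\{\tfrac12,\tfrac32,\dots,2n-\tfrac12\}.
\]
Let $D\in(-n,n)$ be congruent to $k-j$ modulo $2n$, and let $H:=D^2-\frac14$. Either $H=0$, in which case $j$ and $k$ are neighbours on the cycle, or $H\ge|D|\ge1$.

Put $\sigma_k:=1$ if $k<n$ and $\sigma_k:=-1$ otherwise. We say that $(j,k)$ is \emph{crossing} if $\sigma_k\,v\cdot e_j<0$. Neighbours are never crossing.

Put $R_j:=20$ for even $j$ and $R_j:=1$ for odd $j$. Let $b_k\in\R^2$ solve the two equations $R_je_j\cdot b_k=1$, $j=k\pm\frac12$. Explicitly,
\begin{equation}\label{bk}
b_k\cdot e_k=\frac{21}{40\cos\frac\pi{2n}},\qquad|b_k\cdot e_k^\perp|=\frac{19}{40\sin\frac\pi{2n}}\in[cn,Cn].
\end{equation}
The two families of segments are parametrized by $s,t\in[1,2]$:
\[
x:=sR_je_j,\qquad y:=e_k+\sigma_kv+\frac{\varepsilon t}{n^2}\,b_k,
\]
where $\varepsilon\in(0,1]$ is an absolute constant chosen below. The first segments are radial, and lie alternately in an outer and an inner ring. The second ones are short and almost tangent to two half circles, which have been pulled apart vertically.

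Consider the duality gap
\[
S:=|x|\cos\tfrac\pi{2n}+|v\cdot x|+\frac{\varepsilon(s^2+t^2)}{2n^2}-x\cdot y.
\]
It splits as
\[
S=|x|\big(\cos\tfrac\pi{2n}-\cos\tfrac{\pi D}n\big)+\big(|v\cdot x|-\sigma_kv\cdot x\big)+\frac\varepsilon{n^2}\Big(\frac{(s-t)^2}2+st(1-R_je_j\cdot b_k)\Big).
\]
The first term is at least
\[
2\sin\frac{\pi(|D|+1/2)}{2n}\,\sin\frac{\pi(|D|-1/2)}{2n}\ge\frac{2H}{n^2}.
\]
The second is at least $2\sin\frac\pi n\ge4/n$ for crossing pairs, and vanishes for the others. In the third, $1-R_je_j\cdot b_k$ vanishes if $H=0$, and is $O(|D|)=O(H)$ otherwise, by \eqref{bk}. We can therefore fix $\varepsilon$ so small that
\begin{equation}\label{gap}
S\ge\frac H{n^2}+\frac{\varepsilon(s-t)^2}{2n^2}+\frac4n\one_{\rm crossing}.
\end{equation}
Moreover, $S=0$ when $H=0$ and $s=t$. Mass can thus be sent to either neighbour at no extra cost.

\subsection{Thickening}

From now on the parameters of the points are random. The first label is $(j,s,\zeta)$. Its entries are independent and uniform, with $\zeta\in[-r,r]$. The second label is $(k,t,\tau,\tau')$, where
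\begin{itemize}
\item $k,t,\tau$ are independent, $k$ and $t$ are uniform, and $\tau\in[-1,1]$ has a density bounded by $1$;
\item $\tau'\in[-1,1]$ has, conditionally on $(k,t)$, a density bounded by $1$, and $\Prob(\tau'\ne\tau)\le\eta$.
\end{itemize}
The freedom to take $\tau'\neq\tau$ will be used near the boundaries of the cells. With $\chi_k:=(R_{k-1/2}-R_{k+1/2})/19\in\{-1,1\}$, define
\[
X:=x+\zeta e_j^\perp,\qquad Y:=y+\delta\tau'\chi_ke_k.
\]
Both laws are absolutely continuous, and $|X|\le41$, $|Y|\le3$.

A disc $B$ of radius $\rho$ can contain $X$ for at most $C(1+n\rho)$ values of $j$, and $Y$ for at most $C(1+n\rho)$ values of $k$. Given $j$, the point $X$ is uniform on a rectangle of width $2r$ and length at least $1$. Given $k$, the coordinate $Y\cdot e_k^\perp$ is uniform on an interval of length at least $c/n$ and determines $t$. Given $(k,t)$, the coordinate $Y\cdot e_k$ has density at most $1/\delta$. Hence
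\[
\Prob(X\in B\,|\,j)\le C\rho\min(1,\rho/r),\qquad \Prob(Y\in B\,|\,k)\le C\min(1,n\rho)\min(1,\rho/\delta).
\]
It follows that, for all $\alpha,\beta\in[0,1]$,
\begin{equation}\label{frost}
\Prob(X\in B)\le C\Big(\frac{\rho^{1+\alpha}}{nr^\alpha}+\rho^2\Big),\qquad\Prob(Y\in B)\le C\,\frac{\rho^{1+\beta}}{\delta^\beta}.
\end{equation}

\subsection{The selected coupling}

Every coupling of the laws of $X$ and $Y$ lifts, by disintegration, to a coupling of the labels. The \emph{reference coupling}, with expectation $\E_*$, is given by
\[
s=t,\qquad j\equiv k-\tfrac12\sign\tau\pmod{2n},\qquad\zeta\text{ independent of the second label}.
\]
It has the right marginals because $k,t,\tau$ are independent. We call a coupling \emph{good} if
\[
\E[X\cdot Y]\ge\E_*[X\cdot Y]-\eta\delta.
\]
Optimal couplings are of course good.

Let us expand $X\cdot Y=x\cdot y+\zeta e_j^\perp\cdot y+\delta\tau'\chi_ke_k\cdot x+O(\delta r)$. We have $e_j^\perp\cdot(y-\sigma_kv)=O(|D|/n)$. Also $\sigma_k=\sign(v\cdot e_j)$, unless $(j,k)$ is crossing or $j\in\{0,n\}$. Thus
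\begin{equation}\label{exp1}
\zeta e_j^\perp\cdot y=\zeta\sign(v\cdot e_j)\,v\cdot e_j^\perp+r\,O\Big(\frac{1+H}n+\one_{\rm crossing}+\one_{j\in\{0,n\}}\Big).
\end{equation}
If $H=0$, then $e_k\cdot x=sR_j\cos\frac\pi{2n}$ and $\chi_kR_j=\frac{21}2\chi_k+19D$. This gives
\begin{equation}\label{exp2}
\delta\tau'\chi_ke_k\cdot x=\tfrac{21}2\delta\tau'\chi_kt+19\,\delta\tau tD+\delta\,O\big(|s-t|+H+n^{-2}+\one_{\tau'\ne\tau}\big),
\end{equation}
which also holds for $H>0$, since each term is then $O(\delta H)$.

In each of \eqref{exp1} and \eqref{exp2}, the first term on the right depends on one label only. To bound the errors, note that \eqref{param} and \eqref{gap} give
\[
\frac rn=\eta\delta,\qquad \delta H\le\eta^2S,\qquad r\one_{\rm crossing}\le\eta S,\qquad \delta r+\frac\delta{n^2}\le2\eta\delta,
\]
\[
\delta|s-t|\le\eta\delta+\frac\delta\eta(s-t)^2\le\eta\delta+C\eta S,
\]
and that $\Prob(j\in\{0,n\})=1/n$. Consequently there is a number $K_0$, the same for all couplings, such that
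\[
\E[X\cdot Y]=K_0-\E S+19\,\delta\,\E[\tau tD]+O\big(\eta(\delta+\E S)\big).
\]
For the reference coupling, $S=0$ and $\tau D=|\tau|/2$. A good coupling therefore satisfies
\[
\E S+19\,\delta\,\E\big[t(|\tau|/2-\tau D)\big]\le C\eta(\delta+\E S).
\]
Considering the cases $H=0$ and $H\ge|D|\ge1$, we see that
\[
t(|\tau|/2-\tau D)\ge|\tau|\one_{2D\ne\sign\tau}-3H.
\]
Since $\delta H\le\eta^2S$ and $\eta_0$ is small, we obtain
\begin{equation}\label{small}
\E S+\delta\,\E\big[|\tau|\one_{2D\ne\sign\tau}\big]\le C\eta\delta.
\end{equation}

This only says that a good coupling resembles the reference one on average. Conservation of mass along the cycle turns it into information on the single segment $j=0$, and hence on the mass that $X+Y$ puts in the set
\[
\Omega:=\{w\in\R^2:\ 17\le|w|\le43,\ v\cdot w\ge\tfrac12\}.
\]

\begin{prop}\label{cycle}
Consider a good coupling, and let $w:=X+Y+A$, where $A$ is any random vector with $|A|\le1/4$. Then both $\Prob(w\in\Omega)$ and $\Prob(\dist(w,\Omega)<1)$ are of the form
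\[
\frac1{2n}\Big(\frac{n-1}2+\Prob(\tau>0)+O(\sqrt\eta)\Big).
\]
\end{prop}

\begin{proof}
From \eqref{param}, \eqref{gap}, \eqref{small} and $\Prob(|\tau|\le\sqrt\eta)\le2\sqrt\eta$, we get
\[
\E H\le C\eta,\qquad\Prob(\text{crossing})\le C\eta/n,\qquad\Prob(2D\ne\sign\tau)\le C\sqrt\eta.
\]
As $|D-\frac12\sign\tau|\le\one_{2D\ne\sign\tau}+H$, it follows that $\E D=\Prob(\tau>0)-\frac12+O(\sqrt\eta)$.

Write $k-j=D+2nN$, with $N\in\{-1,0,1\}$. For a pair which is not crossing, $N=1$ if $j=0$ and $\sigma_k=-1$, and $N=0$ otherwise. The marginals impose $\E[k-j]=\frac12$, so
\[
\tfrac12=\E D+2n\,\Prob(j=0,\ \sigma_k=-1)+O(\eta).
\]
Since $2n\,\Prob(j=0)=1$, this means that $2n\,\Prob(j=0,\ \sigma_k=1)=\Prob(\tau>0)+O(\sqrt\eta)$. The index $n$ is odd, and there are $(n-1)/2$ even indices strictly between $0$ and $n$. Hence
\[
2n\,\Prob(j\text{ even},\ \sigma_k=1)=\frac{n-1}2+\Prob(\tau>0)+O(\sqrt\eta).
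\]

Finally, $|w-x-e_k-\sigma_kv|\le\frac14+\frac Cn\le\frac12$. So $17\le|w|\le43$ for even $j$, and $|w|\le5$ for odd $j$. For a pair which is not crossing, we also have $\sigma_kv\cdot w\ge\frac12$. For such a pair, $w\in\Omega$ if $j$ is even and $\sigma_k=1$, and $\dist(w,\Omega)\ge1$ otherwise.
\end{proof}

\section{The case of Wasserstein barycenters: lower bounds}

We now take $c_i=\lambda_i|x-z|^2$. We use two facts from \cite{ac}. The barycenter is unique if one marginal is absolutely continuous. It is the law of $\sum_i\lambda_ix_i$ under a coupling of the $\mu_i$ which maximizes $\E|\sum_i\lambda_ix_i|^2$. Note also that equal marginals may be merged by adding their weights.

By a \emph{method of degree $\ell$} we mean any rule which, for each $h$, produces a probability measure $\hat\nu_h$ from the integrals against each $\mu_i$, on each cell of side $h$, of the monomials of degree at most $\ell$. The scheme \eqref{lp} has degree $0$ if the points of the cells are fixed in advance, and degree $1$ if they are the centroids.

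\subsection{Two measures with the same moments}\label{sec:moments}

Fix $\ell\ge0$ and $0\le\beta\le\alpha\le1$. Let $L$ be a Legendre polynomial of odd degree larger than $\ell$, normalized by $\max_{[-1,1]}|L|=1$. Its integral over $[0,1]$ is nonzero, and we choose its sign so that $g:=\int_0^1L>0$. The probability densities
\[
f^\pm:=(1\pm L)/2\quad\text{on }[-1,1]
\]
are bounded by $1$, have the same moments up to degree $\ell$, and give mass $(1\pm g)/2$ to $[0,1]$.

Fix $\eta$ so small that the term $O(\sqrt\eta)$ in Proposition \ref{cycle} is at most $g/4$ in absolute value. Given $h$, put $\delta:=\eta h$, and let $n$ be the least odd integer such that
\[
n\ge\frac1\eta+\eta\,h^{-(\alpha-\beta)/(1+\alpha)}.
\]
Since $(\alpha-\beta)/(1+\alpha)\le1/2$, we have $hn^2\le2\eta^2+o(1)$, so \eqref{param} holds for small $h$. From now on, constants may depend on $\ell$. As $r=\eta^2nh$, the bounds \eqref{frost} give, for every disc $B$ of radius $\rho$,
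\begin{equation}\label{frost2}
h^\beta\,\Prob(X\in B)\le C\rho^{1+\alpha},\qquad h^\beta\,\Prob(Y\in B)\le C\rho^{1+\beta}
\end{equation}
(the case $\rho\ge1$ is trivial). The choice of $n$ also gives
\begin{equation}\label{mass}
h^\beta/n\ge ch^\theta.
\end{equation}

Let $\Phi$ be a fixed map of the form $\Phi(y)=y_0+\varkappa y$, with $0<\varkappa\le1/4$. If $\omega$ is uniform in $[0,h/\varkappa]^2$, the segment
\begin{equation}\label{seg}
\Phi\big(y+\omega+\delta[-1,1]e_k\big)
\end{equation}
meets a line of the grid with probability at most $4\varkappa\delta/h\le\eta$. By Fubini's theorem we may fix $\omega$ so that this event has probability at most $\eta$ with respect to $(k,t)$. For small $h$ we have $|\omega|\le1$.

We define two versions $Y^\pm$ of $Y$. For $Y^+$, the variable $\tau$ has density $f^+$, and $\tau'=\tau$. For $Y^-$, the variable $\tau$ has density $f^-$, and $\tau'=\tau$ unless \eqref{seg} meets a line of the grid. In that case $\tau'$ is drawn independently with density $f^+$.

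Condition on $(k,t)$. Either the two versions have the same law, or both $\Phi(Y^\pm+\omega)$ stay in one cell and are the same affine function of variables with densities $f^\pm$. Hence \emph{the laws of $\Phi(Y^+ +\omega)$ and $\Phi(Y^-+\omega)$ have the same moments up to degree $\ell$ on every cell of side $h$}. On the other hand, Proposition \ref{cycle} gives, for good couplings and with obvious notation,
\begin{equation}\label{sep}
\Prob(w^+\in\Omega)\ge\frac14+\frac g{8n},\qquad\Prob\big(\dist(w^-,\Omega)<1\big)\le\frac14-\frac g{8n}.
\end{equation}

\subsection{Optimality of the rate}\label{sec:lower}

It remains to give the cycle a mass of order $h^\beta$, as \eqref{frost2} requires, and to put the remaining mass out of the way.

\begin{thm}\label{lower}
Fix $d\ge2$, $I\ge2$, positive weights $\lambda_i$, exponents $\alpha_i\in[0,1]$, $q\in[1,\infty)$ and $\ell\ge0$. There are $M,c,h_0>0$ such that the following holds for every method of degree $\ell$.
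\begin{itemize}
\item[(i)] For every mesh $h\le h_0$, there are absolutely continuous $\mu_i\in\PP_{\alpha_i}(M)$ whose barycenter $\nu$ satisfies
\[
W_q^q(\hat\nu_h,\nu)\ge ch^\theta.
\]
\item[(ii)] For every positive function $\xi$ with $\xi(h)\to0$ as $h\to0$, there are absolutely continuous $\mu_i\in\PP_{\alpha_i}(M)$, independent of $h$, whose barycenter $\nu$ satisfies
\[
\limsup_{h\to0}\frac{W_q^q(\hat\nu_h,\nu)}{\xi(h)\,h^\theta}=+\infty.
\]
\end{itemize}
\end{thm}

\begin{proof}
It is enough to treat $d=2$. Indeed, tensorizing all the marginals with the Lebesgue measure on $[0,1]^{d-2}$ preserves the exponents $\alpha_i$ and the equality of moments. It tensorizes the barycenter in the same way, and projecting on the plane does not increase $W_q$.

\smallskip
\emph{The marginals.} Relabel so that $\alpha_I=\beta$. Let $o$ be the center of $Q$, let $a:=10^{-4}\min_i\lambda_i$, and put
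\[
T_p(x):=2^{-p}\big(x+(1000,0)\big),\qquad p\ge0.
\]
We use the single block $p=1$ for (i), and all the blocks $p\ge1$ for (ii). Block $p$ has a mesh $h_p$, small enough in terms of $p$, and a sign; both are chosen below. Let $X_p,Y_p^\pm,\omega_p,n_p$ be given by section \ref{sec:moments} for this mesh and for $\Phi=o+(a/\lambda_I)T_p$.

With probability $m_p:=8^{-p}h_p^\beta$, let $\mathbf X$ be distributed as $T_p(X_p)$, and $\mathbf Y$ as $T_p(Y_p^\pm+\omega_p)$. With the remaining probability, let both be uniform on the image of the unit disc by $T_0$, which we call block $0$. Define
\[
\mu_1=\dots=\mu_{I-1}:=\text{law of }\ o+\frac a{1-\lambda_I}\mathbf X,\qquad\mu_I:=\text{law of }\ o+\frac a{\lambda_I}\mathbf Y.
\]
These measures are supported in $Q$. By \eqref{frost2}, block $p$ contributes at most $C8^{-p}(2^p\rho)^{1+\alpha}\le C2^{-p}\rho^{1+\alpha}$ to the probability that $\mathbf X$ lies in a disc of radius $\rho$. The same holds for $\mathbf Y$, with $\beta$ in place of $\alpha$. Hence $\mu_i\in\PP_{\alpha_i}(M)$ for all $i$, with $M$ independent of the meshes and of the signs.

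\smallskip
\emph{The barycenter.} It is the law of $o+a(\mathbf X+\mathbf Y)$ under the optimal coupling. For both variables, block $p$ lies in the image by $T_p$ of the disc $\{|x|\le41\}$. If $p<p'$, a point of block $p$ minus a point of block $p'$ therefore makes an angle smaller than $\pi/4$ with $(1,0)$. Two such differences have a positive scalar product. As the support of an optimal plan is monotone, the block numbers of $\mathbf X$ and $\mathbf Y$ are coupled monotonically. They have the same law, so they are equal almost surely. Within each block the coupling is optimal, hence good.

On block $p\ge1$ we have $\mathbf X+\mathbf Y=2^{-p}((2000,0)+\omega_p+w)$, where $w=X_p+Y_p^\pm$ and $|w|\le44$. Let $\Omega_p$ be the set of values of $o+a(\mathbf X+\mathbf Y)$ corresponding to $w\in\Omega$, and let $\rho_p:=a2^{-p}$. The other blocks of $\nu$ are at distance more than $\rho_p$ from $\Omega_p$. By \eqref{sep}, whatever their signs,
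\begin{align*}
\nu(\Omega_p)&\ge\frac{m_p}4+\frac{gm_p}{8n_p}&&\text{if block $p$ has sign }+,\\
\nu\big(\dist(\cdot,\Omega_p)<\rho_p\big)&\le\frac{m_p}4-\frac{gm_p}{8n_p}&&\text{if block $p$ has sign }-.
\end{align*}

\smallskip
\emph{The signs.} Given a probability measure $\hat\nu$, give block $p$ the sign $+$ if $\hat\nu(\dist(\cdot,\Omega_p)<\rho_p/2)\le m_p/4$, and the sign $-$ otherwise. In both cases, every coupling of $\hat\nu$ and $\nu$ moves a mass at least $gm_p/(8n_p)$ over a distance at least $\rho_p/2$. By \eqref{mass},
\begin{equation}\label{final}
W_q^q(\hat\nu,\nu)\ge c_p\,h_p^\theta,
\end{equation}
where $c_p>0$ does not depend on the meshes or on the other signs.

For (i), take $h_1=h$. The output $\hat\nu_h$ does not depend on the sign, so we may apply \eqref{final} with $\hat\nu=\hat\nu_h$.

For (ii), take for the $h_p$ decreasing powers of $1/2$ such that $\xi(h_p)\le c_p/p$. The grids are nested, so the moments at mesh $h_p$, and with them $\hat\nu_{h_p}$, depend only on the signs of blocks $1,\dots,p-1$. Choosing the signs one after the other, we obtain \eqref{final} with $\hat\nu=\hat\nu_{h_p}$ for every $p$.
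\end{proof}

\subsection{Optimality of the stability exponent}\label{sec:stab}

If $\mu_1$ has a bounded density, Proposition \ref{stability} gives
\begin{equation}\label{quarter}
W_2(\nu,\nu')\le C\Big(\sum_iW_1(\mu_i,\mu_i')\Big)^{1/4}.
\end{equation}
The measures used so far have complicated supports, and one might hope for a better exponent when $\mu_1$ is as regular as in \cite{cdm}. We now show that a uniform measure on a small disc can be added to the cycle without disturbing it.

Take $\alpha=1$, $\beta=0$ and $\ell=0$ in section \ref{sec:moments}, so that $\eta h^{-1/2}\le n\le Ch^{-1/2}$. Let $A$ be uniform on the disc of center $0$ and radius $b\le1/4$. By \eqref{param} and \eqref{bk},
\begin{equation}\label{norms}
|X|=|x|+O(n^{-2}),\qquad|Y-\sigma_kv|=1+O(n^{-2}).
\end{equation}
Hence $A\cdot(X+Y)\le|A||x|+|A|+|v\cdot A|+Cb/n^2$. Let $K_1$ be the expectation of $|A||x|+|A|+|v\cdot A|$ when $|A|$ and $|x|$ are coupled monotonically. This coupling maximizes $\E[|A||x|]$, so
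\begin{equation}\label{up3}
\E[A\cdot(X+Y)]\le K_1+Cb/n^2\qquad\text{for every coupling of }A,X,Y.
\end{equation}

Next, let $F$ be the distribution function of $|x|$, and let $U$ be uniform on $[-1,1]$ and independent of the labels. Extend the reference coupling by
\[
A:=b\sqrt{F(|x|)}\;e_{j+U}.
\]
Given $|x|$, the index $j$ is uniform in one parity class, so $j+U$ is uniform modulo $2n$. Thus $A$ is indeed uniform on the disc, and $|A|$ is a nondecreasing function of $|x|$. The angles between $A$ and the vectors $X$ and $Y-\sigma_kv$ are $O(1/n)$. Moreover $\sigma_kv\cdot A=|v\cdot A|$ unless $j\in\{0,n\}$. This event has probability $1/n$, and on it $|v\cdot A|\le\pi b/n$. Together with \eqref{norms}, this gives
\begin{equation}\label{low3}
\E_*[A\cdot(X+Y)]\ge K_1-Cb/n^2.
\end{equation}

By \eqref{up3} and \eqref{low3}, a coupling which maximizes $\E|A+X+Y|^2$ satisfies
\[
\E[X\cdot Y]\ge\E_*[X\cdot Y]-Cb/n^2.
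\]
Now $n^{-2}\le h/\eta^2$ and $\eta\delta=\eta^2h$. We can therefore fix $b>0$, independently of $h$, so that this coupling is good. We then have:

\begin{thm}\label{sharp}
Fix $d\ge2$, $I\ge3$ and positive weights. There are a disc $B\subset[0,1]^2$ and $c>0$ with the following property. Let $\mu_1$ be uniform on $B\times[0,1]^{d-2}$. For every small mesh $h$, there are $\mu_2,\dots,\mu_{I-1},\mu_I^+,\mu_I^-\in\PP(Q)$ such that the barycenters $\nu^\pm$ of $(\mu_1,\dots,\mu_{I-1},\mu_I^\pm)$ satisfy
\[
W_\infty(\mu_I^+,\mu_I^-)\le\sqrt d\,h,\qquad W_2(\nu^+,\nu^-)\ge ch^{1/4}.
\]
In particular, the exponent in \eqref{quarter} is optimal for this $\mu_1$.
\end{thm}

\begin{proof}
As before we may take $d=2$, and we keep the notation $o$ and $a$. Apply section \ref{sec:moments} with $\Phi(y)=o+ay/\lambda_I$. Let $\mu_1$, $\mu_2=\dots=\mu_{I-1}$ and $\mu_I^\pm$ be the laws of
\[
o+\frac a{\lambda_1}A,\qquad o+\frac a{1-\lambda_1-\lambda_I}X,\qquad o+\frac a{\lambda_I}(Y^\pm+\omega).
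\]
The measures $\mu_I^\pm$ give the same mass to each cell, which proves the first inequality.

The barycenter $\nu^\pm$ is the law of $o+a(\omega+w^\pm)$, where $w^\pm=A+X+Y^\pm$ and the coupling maximizes $\E|w^\pm|^2$. We have just seen that this coupling is good, so \eqref{sep} holds. Every plan between $\nu^+$ and $\nu^-$ thus moves a mass at least $g/(4n)$ over a distance at least $a$. Hence $W_2^2(\nu^+,\nu^-)\ge a^2g/(4n)$, and $n\le Ch^{-1/2}$ concludes the proof.
\end{proof}

\end{document}
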